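# The degree cost of sum-of-squares chordal decomposition for polynomial matrix inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng and Fantuzzi proved that a polynomial matrix $P$ with chordal sparsity that is positive definite on an Archimedean semialgebraic set has a clique-based sum-of-squares (SOS) certificate. Their theorem gives no degree bound. We determine, up to an absolute constant, the worst-case cost of passing from dense to clique-based certificates. First, we show that dense certificates of degree $D$ for $I\preceq P\preceq\kappa I$ yield a clique-based certificate for $P$ of degree at most $D+\deg(P)\sqrt\kappa\,(5+\log h)$, where $h$ is the height of a clique tree. The underlying set need not be compact, and the added degree depends neither on that set nor on the number of variables. Second, we prove that this bound is optimal simultaneously in $\deg(P)$, $\kappa$ and $h$. Third, we give bounds independent of the matrix size when the cliques have bounded size. These results yield effective sparse Positivstellensätze, error estimates for sparse SOS hierarchies, and certificates of linear size for well-conditioned, locally coupled matrices.

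## 1 Introduction

Stability and performance questions for polynomial dynamical systems often lead to convex problems of the form

$$
B^*:=\inf_{\lambda\in\mathbb R^\ell} b(\lambda)\quad\text{s.t.}\quad P(x,\lambda)\succeq0\quad\forall x\in\mathcal K. \tag{1.1}
$$

Here $b$ is convex, $P$ is a symmetric $m\times m$ matrix that is polynomial in $x$ and affine in $\lambda$, and

$$
\mathcal K=\{x\in\mathbb R^n:\ g_1(x)\ge0,\dots,g_q(x)\ge0\}.
$$

A tractable substitute for the constraint is a *dense certificate*

$$
P=S_0+g_1S_1+\dots+g_qS_q, \tag{1.2}
$$

in which each $S_j$ is SOS, that is, of the form $H^{\mathsf T}H$ for a polynomial matrix $H$.

Suppose that the sparsity graph of $P$ is chordal. Zheng and Fantuzzi [20] showed that each $S_j$ can be taken to be a sum of SOS matrices supported on the maximal cliques, provided that $P\succ0$ on $\mathcal K$ and the Archimedean condition holds. They also obtained versions with a multiplier for noncompact sets. These theorems extend a result of Agler et al. [1] for constant matrices, and Miller, Wang and Guo [16] carried the approach over to matrix constraints. Smaller blocks help only if their degree is not much larger, however, and finding degree bounds is one of the problems raised in the conclusion of [20].

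The effective results known to us concern other certificates. Helton and Nie [10] and Huang [11] bound the degree of dense matrix certificates, and Fang and Fawzi [5] do so on the sphere. Korda, Magron and Ríos-Zertuche [13] treat scalar polynomials with correlative sparsity. For scalar dense certificates with margin $\varepsilon$, the optimal worst-case order $\varepsilon^{-1/2}\log^2(1/\varepsilon)$ was recently announced in [2]. These bounds depend on the constraints or the dimension, and none compares (1.2) with its clique-based form.

We make this comparison through a polynomial identity that depends only on the graph and on a condition number $\kappa$ (Theorem 2.1). Substituting dense certificates into the identity produces clique-based ones, on any set $\mathcal K$ (Theorem 2.2). The resulting degree bound is optimal, including its logarithmic dependence on the clique tree (Theorem 2.3). Table 1 summarizes the comparison with [20].

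| | Zheng and Fantuzzi [20, Theorem 2.4] | This paper |
|---|---|---|
| Set $\mathcal K$ | Archimedean | arbitrary, given dense certificates |
| Degree added by decomposition | no bound | at most $\deg(P)\sqrt\kappa\,(5+\log h)$ |
| Same, for cliques of size $\le\omega$ | no bound | $O(\deg(P)\,\omega\sqrt\kappa\log 2\kappa)$ |
| Worst-case lower bound on the degree | none | $\deg(P)\sqrt\kappa\,(5+\log h)/1200$ |

*Table 1. Clique-based certificates for matrices with condition number at most $\kappa$.*

Several ingredients are borrowed. Decomposition by Cholesky elimination is classical [12, 19]. The idea of replacing a Schur complement by a nearby polynomial comes from [20], following [6]. There it is approximated by a polynomial in $x$. We approximate it by a polynomial in the *matrix entries*, using Chebyshev polynomials as in [3]. Positivity then persists when the entries do not commute, so the convex Positivstellensatz of Helton, Klep and McCullough [9] supplies certificates with no loss of degree. We also use a counting argument of Grohe et al. [7] and the logarithmic growth of triangular truncation [14]. The use of polynomial inequalities for SOS degree lower bounds goes back to Stengle [18].

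Section 2 states the main results. Sections 3 and 4 apply them to problem (1.1) and to correlative sparsity. The proofs are in Section 5, and Section 6 concludes. Three auxiliary lemmas are proved in the appendices.

## 2 Chordal decomposition with degree bounds

### 2.1 Chordal graphs and SOS cones

Let $\mathcal G$ be a connected, non-complete chordal graph on $\{1,\dots,m\}$ with maximal cliques $\mathcal C_1,\dots,\mathcal C_t$. Write $\omega$ for its largest clique size and $\Delta\ge2$ for its maximum degree. We use two standard structures [19].

- A *clique tree* is a tree on the maximal cliques in which the cliques containing any given vertex form a subtree. We fix a rooted clique tree and denote its height by $h$, so $1\le h<t\le m$.
- A *perfect elimination ordering* is a numbering of the vertices in which each vertex $v$ and its higher-numbered neighbours form a clique $\mathcal N_v$.

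A symmetric matrix $X$ has *pattern* $\mathcal G$ if $X_{uv}=0$ for all distinct nonadjacent $u,v$. We write $X_{\mathcal A}$ and $X_{\mathcal A,\mathcal B}$ for principal and rectangular submatrices. The $|\mathcal C_k|\times m$ matrix $E_k$ selects the coordinates in $\mathcal C_k$. Matrix norms are spectral norms, logarithms are natural, and $T_j$ is the Chebyshev polynomial of degree $j$.

Let $\mathcal Q_D$ consist of the matrices, of any given size, that have a representation (1.2) with every term of degree at most $D$. For any polynomial matrix $V$ of compatible size,

$$
M\in\mathcal Q_D\quad\Longrightarrow\quad V^{\mathsf T}MV\in\mathcal Q_{D+2\deg V}. \tag{2.1}
$$

The clique-based certificates of degree $D$ form the cone

$$
\mathcal Q_D(\mathcal G):=\Big\{\sum_{k=1}^tE_k^{\mathsf T}M_kE_k:\ M_k\in\mathcal Q_D\Big\}.
$$

The *Archimedean condition* requires that $R^2-\|x\|^2\in\mathcal Q_D$ for some $R$ and $D$.

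### 2.2 From dense to clique-based certificates

For $\kappa>1$, define

$$
\Gamma:=\sqrt\kappa\,\min\big\{5+\log h,\ \ C\omega\log(2\kappa),\ \ C\log(\Delta\kappa)\big\},\qquad r:=\lfloor\Gamma/2\rfloor, \tag{2.2}
$$

where $C$ is an absolute constant fixed in Section 5.2. Let $\mathcal B_k$ be the set of vertices at distance at most $r$ from $\mathcal C_k$.

**Theorem 2.1.** *Let $X$ be the symmetric matrix with pattern $\mathcal G$ whose free entries are independent indeterminates, and let $\kappa>1$. There are finitely many matrices $U_{k,i}$, $V_{k,i}$, polynomial of degree at most $r$ in the entries of $X_{\mathcal B_k}$, such that*

$$
X=\sum_{k=1}^tE_k^{\mathsf T}\sum_i\Big[U_{k,i}^{\mathsf T}(X_{\mathcal B_k}-I)U_{k,i}+V_{k,i}^{\mathsf T}(\kappa I-X_{\mathcal B_k})V_{k,i}\Big]E_k. \tag{2.3}
$$

The proof occupies Sections 5.1–5.3. Our main result follows by substitution.

**Theorem 2.2.** *Let $g_1,\dots,g_q$ be arbitrary polynomials and let $P$ be a polynomial matrix with pattern $\mathcal G$. Let $\sigma,w$ be nonzero polynomials, $\kappa>1$, and $\delta=\max\{\deg P,\deg w\}$. If*

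$$
\sigma\,(P-wI)\in\mathcal Q_D\quad\text{and}\quad\sigma\,(\kappa wI-P)\in\mathcal Q_D,
$$

*then $\sigma w^{2r}P\in\mathcal Q_{D+\delta\Gamma}(\mathcal G)$. In particular,*

$$
P-I,\ \ \kappa I-P\in\mathcal Q_D\quad\Longrightarrow\quad P\in\mathcal Q_{D+\deg(P)\sqrt\kappa\,(5+\log h)}(\mathcal G). \tag{2.4}
$$

*Proof.* The matrices $\hat U_{k,i}=w^rU_{k,i}(P/w)$ and $\hat V_{k,i}=w^rV_{k,i}(P/w)$ are polynomial in $x$, of degree at most $r\delta$. Put $X=P/w$ in (2.3) and multiply by $\sigma w^{2r+1}$. The left side becomes $\sigma w^{2r}P$, and the $k$-th block becomes

$$
\sum_i\Big[\hat U_{k,i}^{\mathsf T}\,\sigma(P_{\mathcal B_k}-wI)\,\hat U_{k,i}+\hat V_{k,i}^{\mathsf T}\,\sigma(\kappa wI-P_{\mathcal B_k})\,\hat V_{k,i}\Big]. \tag{2.5}
$$

By (2.1), principal submatrices of members of $\mathcal Q_D$ lie in $\mathcal Q_D$, and (2.5) lies in $\mathcal Q_{D+2r\delta}$. ∎

The proof uses only (2.1) and closure under addition. It therefore applies equally to preorderings and to certificates for sets defined by matrix inequalities.

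Two choices of $\sigma$ and $w$ give effective forms of the sparse Putinar and Putinar–Vasilescu theorems of [20]. The second includes the sparse Reznick theorem as the case without constraints.

**Corollary 2.1.** *Let $P$ have pattern $\mathcal G$, let $0<\alpha\le\beta$, and take $\kappa=4\beta/\alpha$ in (2.2).*

1. *Suppose the Archimedean condition holds and $\alpha I\preceq P\preceq\beta I$ on $\mathcal K$. Then $P-\frac\alpha2I$ and $2\beta I-P$ lie in $\mathcal Q_D$ for some $D$. For every such $D$, we have $P\in\mathcal Q_{D+\Gamma\deg P}(\mathcal G)$.*
2. *Suppose the $g_j$ are forms of even degree, $P$ is homogeneous of degree $2d>0$, and $\alpha I\preceq P\preceq\beta I$ at the unit vectors of $\mathcal K\ne\{0\}$. Then, for some $\nu_0$, the matrices $P-\frac\alpha2\|x\|^{2d}I$ and $2\beta\|x\|^{2d}I-P$ have dense certificates after multiplication by $\|x\|^{2\nu_0}$. For every such $\nu_0$, there is an integer $\nu\le\nu_0+d\Gamma$ such that $\|x\|^{2\nu}P$ has a clique-based certificate.*

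*Proof.* Under the Archimedean condition, every polynomial matrix that is positive definite on $\mathcal K$ has a dense certificate [17, Theorem 2]. Apply Theorem 2.2 with $\sigma=1$ and $w=\alpha/2$.

For homogeneous data of even degree, every matrix that is positive definite on $\mathcal K\setminus\{0\}$ has a dense certificate after multiplication by a power of $\|x\|^2$ [4]. Apply Theorem 2.2 with $\sigma=\|x\|^{2\nu_0}$ and $w=\frac\alpha2\|x\|^{2d}$. ∎

Thus every dense degree bound, including those of [5, 10, 11], gives a clique-based bound.

**Example 2.1.** Neither the upper bound on $P$ nor the factor $w^{2r}$ can be omitted from Theorem 2.2. Take $\mathcal K=\mathbb R$ and

$$
P(x)=\begin{bmatrix}1+x^2&1-x^2&0\\1-x^2&\frac32(1+x^2)&2x\\0&2x&1+x^2\end{bmatrix}.
$$

The eigenvalues of $P/(1+x^2)$ are $1$ and $(5\pm\sqrt{17})/4$. Univariate positive semidefinite (PSD) matrices are SOS, so the theorem applies with $\sigma=1$, $w=(1+x^2)/5$ and $\kappa=12$. The matrix $P-\frac15I$ is also SOS.

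A decomposition of $P$ itself into two PSD polynomial blocks would require a polynomial $c$ with

$$
\frac{(1-x^2)^2}{1+x^2}\le c(x)\le\frac32(1+x^2)-\frac{4x^2}{1+x^2}.
$$

Then $c=c_0+c_1x+c_2x^2$ with $c_0,c_2\ge1$, whereas $c(\pm1)\le1$ forces $c_0+c_2\le1$. ■

### 2.3 Optimality

The next result shows that (2.4) is sharp up to an absolute constant. This remains so if the blocks need only be PSD on $\mathcal K$, with no certificate.

**Theorem 2.3.** *Let $h\ge1$ be an integer, $d\ge1$ an odd integer, and $\kappa\ge4$. There exist quadratic constraints satisfying the Archimedean condition and a polynomial matrix $P$ of degree $2d$ with the following properties.*

1. *The sparsity graph of $P$ is chordal, has $\omega\le h+1$, and has a clique tree of height at most $h$.*
2. *Both $P-I$ and $\kappa I-P$ lie in $\mathcal Q_{2d}$.*
3. *If $P=\sum_kE_k^{\mathsf T}M_kE_k$ with polynomial matrices $M_k$ that are PSD on $\mathcal K$, then*
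$$
\max_k\deg M_k\ \ge\ \tfrac1{1200}\deg(P)\sqrt\kappa\,(5+\log h).
$$

The proof is in Section 5.4. The theorem also shows that the second bound in (2.2) must grow with $\omega$, and that for fixed $\omega$ it is optimal up to the factor $\log(2\kappa)$.

## 3 Convex optimization with sparse polynomial matrix inequalities

Suppose that $P(\cdot,\lambda)$ has pattern $\mathcal G$ and degree at most $\delta$ for all $\lambda$, where $\delta\ge1$. Let $B_D$ and $B_D(\mathcal G)$ be the values of (1.1) when its constraint is replaced by membership in $\mathcal Q_D$ and in $\mathcal Q_D(\mathcal G)$, respectively. Clearly $B^*\le B_D\le B_D(\mathcal G)$. Theorem 2.2 gives an estimate in the other direction.

**Theorem 3.1.** *Let $B^*$ be finite and $0<\alpha<\beta$. Suppose that $P(\cdot,\lambda_0)-\alpha I\in\mathcal Q_{D_0}$, and that $\beta I-P(\cdot,\lambda)\in\mathcal Q_{D_0}$ for every feasible $\lambda$ with $b(\lambda)\le b(\lambda_0)$. If $D\ge D_0$ and $D'\ge\delta\sqrt{\beta/\alpha}\,(5+\log h)$, then*

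$$
B_{D+D'}(\mathcal G)\le B_D+\frac\beta\alpha\Big(\frac{\delta(5+\log h)}{D'}\Big)^2\big[b(\lambda_0)-B^*\big].
$$

*Proof.* Let $\gamma\in(0,1]$ be the coefficient of the square bracket. Take any $\lambda_1$ with $P(\cdot,\lambda_1)\in\mathcal Q_D$ and $b(\lambda_1)\le b(\lambda_0)$, and put $\lambda=(1-\gamma)\lambda_1+\gamma\lambda_0$.

Both $P(\cdot,\lambda)-\gamma\alpha I$ and $\beta I-P(\cdot,\lambda)$ lie in $\mathcal Q_D$. Theorem 2.2 with $\sigma=1$, $w=\gamma\alpha$ and $\kappa=\beta/(\gamma\alpha)$ gives $P(\cdot,\lambda)\in\mathcal Q_{D+D'}(\mathcal G)$. By convexity, $b(\lambda)\le b(\lambda_1)+\gamma[b(\lambda_0)-B^*]$. Take the infimum over $\lambda_1$. ∎

The hypotheses hold for every strictly feasible Archimedean problem with a bounded feasible set. To see this, apply [17, Theorem 2] at $\lambda_0$ and at the vertices of a cube containing the feasible set. For such problems and large $D$,

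$$
B_{2D}\le B_{2D}(\mathcal G)\le B_D+O(D^{-2}).
$$

## 4 Relation to correlative sparsity

In [20], each block may depend on all $n$ variables. For scalar polynomials, correlative sparsity allows each term to involve only a few variables [15]. The direct matrix analogue is false [16], although Guo [8] recovers it under a pointwise commutation hypothesis. Since (2.3) is local, a bounded condition number allows both kinds of sparsity to be used together.

**Corollary 4.1.** *Let $\mathcal K=[-1,1]^n$, with $g_j=1-x_j^2$. Suppose that $P$ has pattern $\mathcal G$ and degree at most $\delta$, that each entry involves at most $s$ variables, and that $I\preceq P\preceq\rho I$ on $\mathcal K$. Then $P$ has a clique-based certificate in which the degree and the number of variables of every block are bounded in terms of $\Delta,\delta,s,\rho$ only. For fixed values of these parameters, the corresponding semidefinite program has size $O(m)$.*

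*Proof.* Take $\sigma=1$, $w=1/2$ and $\kappa=4\rho$. By (2.2), $r$ is bounded in terms of $\Delta$ and $\rho$. Hence the size of $P_{\mathcal B_k}$, which is at most $(\Delta+1)^{r+1}$, and the number of variables in it are bounded too.

Fix a size and a number of variables. The symmetric polynomial matrices $M$ of degree at most $\delta$ with $\frac12I\preceq M\preceq2\rho I$ on the cube form a compact subset of the open set of those that are positive definite on the cube. They therefore lie in the convex hull of finitely many members of that open set. By [17, Theorem 2], they have dense certificates of uniformly bounded degree.

This applies to $P_{\mathcal B_k}-\frac12I$ and $2\rho I-P_{\mathcal B_k}$, in their own variables. Insert these certificates into (2.5), which introduces no other variables. There are $t\le m$ blocks. ∎

## 5 Proofs

In Sections 5.1–5.3, the free entries $X_{uv}=X_{vu}$ are *noncommuting* symmetric indeterminates, and transposition also reverses words. An evaluation substitutes real symmetric matrices of a common size for them. It is *admissible* if the resulting block matrix satisfies $I\preceq X\preceq\kappa I$. Submatrices are padded with zeros where needed.

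A *walk polynomial* is a matrix whose $(u,v)$ entry is a real linear combination of words $X_{uu_1}X_{u_1u_2}\cdots X_{u_{j-1}v}$, with the empty word allowed when $u=v$. This class is closed under linear combinations, products, transposition, and setting entries to zero.

**Proposition 5.1.** *There are symmetric walk polynomials $F_1,\dots,F_t$ of degree at most $\Gamma$ such that $F_k$ is supported on $\mathcal C_k\times\mathcal C_k$, $\sum_kF_k=X$, and each $F_k$ is PSD at every admissible evaluation.*

We give two constructions and use whichever has the smaller degree. Both involve

$$
\psi(s)=\frac{\kappa+\frac12-2s}{\kappa-\frac12},\qquad\theta=\frac{\sqrt{2\kappa}-1}{\sqrt{2\kappa}+1}\le e^{-\sqrt{2/\kappa}}.
$$

The map $\psi$ sends $[\frac12,\kappa]$ onto $[-1,1]$. Also $\psi(0)=(\theta+\theta^{-1})/2$, so $T_j(\psi(0))\ge\theta^{-j}/2$.

### 5.1 Proof of Proposition 5.1: the bound in terms of $h$

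**Polynomials between resolvents.** For $0\le j\le h$, let $\tau_j=(h-j)/(2h)$ and $\phi_j(s)=1/(s-\tau_j)$. We construct polynomials $p_1,\dots,p_h$ with

$$
\phi_j\le p_j\le\phi_{j-1}\quad\text{on }[1,\kappa]. \tag{5.1}
$$

Set $d_1=\lceil\sqrt\kappa\rceil$, $d_2=\lceil\sqrt{\kappa/2}\,\log(12h)\rceil$, and

$$
\rho(u)=\frac{\kappa\,[1-T_{d_1}(1-2u/\kappa)]}{2d_1^2\,u}\cdot\frac{T_{d_2}(\psi(u))}{T_{d_2}(\psi(0))}.
$$

This is a polynomial of degree $d_1+d_2-1$, and $\rho(0)=1$ because $T_{d_1}'(1)=d_1^2$. With $\eta=1/(4h)$, we have

$$
|\rho(u)|\le\frac{2\theta^{d_2}}u\le\frac1{6hu}\le\frac\eta{u+\eta}\qquad\text{for }u\in[\tfrac12,\kappa].
$$

Consequently, on this interval,

$$
\frac1{u+\eta}\le\frac{1-\rho(u)}u\le\frac1{u-\eta}.
$$

Define $p_j(s)$ to be the middle expression at $u=s-\tau_j-\eta$. For $s\in[1,\kappa]$ and $j\ge1$, this $u$ lies in $[\frac12,\kappa]$, so (5.1) holds. Moreover,

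$$
\deg p_j+2=d_1+d_2\le2+\sqrt\kappa+\sqrt{\kappa/2}\,\log(12h)\le\sqrt\kappa\,(5+\log h). \tag{5.2}
$$

**The decomposition.** Let $\mathcal S_k$ be the intersection of $\mathcal C_k$ with its parent clique, with $\mathcal S_k=\emptyset$ at the root. Let $\mathcal D_k$ be the set of vertices that occur only in cliques of the subtree rooted at $k$.

Let $c$ range over the children of $k$. The clique-tree property gives the following facts.

- The sets $\mathcal D_c$ are pairwise disjoint, mutually nonadjacent, and disjoint from $\mathcal C_k$.
- Every neighbour of $\mathcal D_c$ outside $\mathcal D_c$ lies in $\mathcal S_c\subseteq\mathcal C_k$.
- The disjoint union $\mathcal D_k\cup\mathcal S_k$ equals $\mathcal C_k\cup\bigcup_c\mathcal D_c$.

For a function $\phi$, write $\Phi_k(\phi)=X_{\mathcal S_k,\mathcal D_k}\,\phi(X_{\mathcal D_k})\,X_{\mathcal D_k,\mathcal S_k}$. If $k$ has depth $j$, set

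$$
F_k=X_{\mathcal C_k}-X_{\mathcal S_k}+\Phi_k(p_j)-\sum_c\Phi_c(p_{j+1}),
$$

omitting the two middle terms at the root. This is a symmetric walk polynomial supported on $\mathcal C_k\times\mathcal C_k$, and its degree is bounded by (5.2).

The $\Phi$ terms cancel in $\sum_kF_k$. The cliques containing a given vertex or edge form a subtree, so the corresponding entry of $X$ occurs in $X_{\mathcal C_k}-X_{\mathcal S_k}$ only at the top of that subtree. Hence $\sum_kF_k=X$.

**Positivity.** Fix an admissible evaluation and a node $k$ of depth $j$, and put $Y=X-\tau_jI\succ0$. Every principal submatrix of $X$ has spectrum in $[1,\kappa]$. Thus (5.1) and $\tau_j\ge0$ give

$$
F_k\succeq\Big[Y_{\mathcal C_k}-\sum_c\Phi_c(\phi_j)\Big]-\Big[Y_{\mathcal S_k}-\Phi_k(\phi_j)\Big].
$$

By the three facts above, both brackets are Schur complements of $Y_{\mathcal D_k\cup\mathcal S_k}$. The quadratic form of the first is the minimum of $y^{\mathsf T}Yy$ over vectors supported on $\mathcal D_k\cup\mathcal S_k$ with prescribed values on $\mathcal C_k$. That of the second is the same minimum with values prescribed only on $\mathcal S_k\subseteq\mathcal C_k$. The second minimum is no larger than the first, so $F_k\succeq0$. ∎

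### 5.2 Proof of Proposition 5.1: the bounds in terms of $\omega$ and $\Delta$

Number the vertices by a perfect elimination ordering. The following lemma is proved in Appendix A. Its binomial bound is due to Grohe et al. [7].

**Lemma 5.1.** *For each vertex $u$, at most*

$$
N_j:=\min\Big\{\binom{j+\omega-1}{j},\ \Delta(j+1)\Big\}
$$

*vertices $v$ are joined to $u$ by a path of length at most $j$ inside $\{1,\dots,v\}$.*

We also need a norm estimate. Suppose a block matrix $M$ has at most $N$ nonzero blocks in each row, and every block column has norm at most $c$. Then

$$
\|My\|^2\le N\sum_{u,v}\|M_{uv}y_v\|^2\le Nc^2\|y\|^2. \tag{5.3}
$$

The bound $\|M\|\le c\sqrt N$ also holds with rows and columns interchanged.

**An approximate Cholesky factorization.** Fix an admissible evaluation and put $Y=X-\frac12I$, which has spectrum in $[\frac12,\kappa]$. Block elimination gives $Y=LAL^{\mathsf T}$, where $L$ is unit lower triangular and $A$ is block diagonal with

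$$
A_{vv}=Y_{vv}-Y_{v,<v}\,Y_{<v}^{-1}\,Y_{<v,v}.
$$

Eliminating $v$ changes only blocks inside the clique $\mathcal N_v$, so column $v$ of $L$ is supported on $\mathcal N_v$. Since $A_{vv}^{-1}$ is a diagonal block of $Y_{\le v}^{-1}$, we have $\frac12I\preceq A\preceq\kappa I$, and hence $\|L\|\le\sqrt{2\kappa}$.

Let column $v$ of $H$ be the last block column of $Y_{\le v}^{-1}$. The identity $Y_{\cdot,\le v}Y_{\le v}^{-1}=L_{\cdot,\le v}L_{\le v}^{-1}$ shows that $L=YH$.

On $[\frac12,\kappa]$, the Poisson kernel formula gives

$$
\frac1s=\sqrt{\frac2\kappa}\Big(1+2\sum_{j\ge1}\theta^jT_j(\psi(s))\Big).
$$

Let $p$ be the partial sum up to $j=R$, and put $\varepsilon=3\sum_{j>R}\theta^jN_j$. Define $\tilde A$ and $\tilde H$ by replacing each inverse in $A$ and $H$ by $p$ of the same submatrix. Obtain $\tilde L$ from $Y\tilde H$ by setting to zero the entries $(u,v)$ with $u\notin\mathcal N_v$. Then $\tilde L$ and $\tilde A$ are walk polynomials of degrees at most $R+1$ and $R+2$, whose coefficients do not depend on the evaluation.

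**Error estimates.** Let column $v$ of $W_j$ be the last block column of $T_j(\psi(Y_{\le v}))$. These columns have norm at most one. By Lemma 5.1, each row of $W_j$ has at most $N_j$ nonzero blocks. So (5.3) gives $\|W_j\|\le\sqrt{N_j}\le N_j$, and therefore $\|\tilde H-H\|\le\varepsilon$.

Each block row of $\tilde L-L$ is obtained from a block row of $Y(\tilde H-H)$ by zeroing some blocks, so it has norm at most $\kappa\varepsilon$. Each column has at most $\omega$ nonzero blocks. Using (5.3) again, together with $|p(s)-1/s|\le\varepsilon$ on $[\frac12,\kappa]$, we obtain

$$
\|\tilde L-L\|\le\sqrt\omega\,\kappa\varepsilon,\qquad\|\tilde A-A\|\le\kappa^2\varepsilon.
$$

Suppose that

$$
\varepsilon\le(48\,\omega^2\kappa^4)^{-1}. \tag{5.4}
$$

Then $\tilde A\succeq0$ and $\|\tilde L\|\le2\sqrt\kappa$. The residual

$$
Z:=Y-\tilde L\tilde A\tilde L^{\mathsf T}=(L-\tilde L)AL^{\mathsf T}+\tilde LA(L-\tilde L)^{\mathsf T}+\tilde L(A-\tilde A)\tilde L^{\mathsf T}
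$$

satisfies $\|Z\|\le8\sqrt\omega\,\kappa^4\varepsilon\le\tau$, where $\tau:=1/(6\omega)$.

**Absorbing the residual.** We have $X=\tilde L\tilde A\tilde L^{\mathsf T}+(\frac12I+Z)$. Expanding the first term by columns writes it as a sum of PSD terms supported on the cliques $\mathcal N_v$. In particular, $Z$ has pattern $\mathcal G$.

For each edge $v<u$, subtract from $\frac12I+Z$ the PSD matrix

$$
\begin{bmatrix}\tau I&Z_{uv}^{\mathsf T}\\Z_{uv}&\tau^{-1}Z_{uv}Z_{uv}^{\mathsf T}\end{bmatrix}
$$

placed in rows and columns $v,u$. What remains is block diagonal, and its $u$-th block is

$$
\tfrac12I+Z_{uu}-(|\mathcal N_u|-1)\tau I-\tau^{-1}\sum_{v<u}Z_{uv}Z_{uv}^{\mathsf T}\succeq\big(\tfrac12-(\omega+1)\tau\big)I\succeq0.
$$

Thus $X$ is a sum of symmetric walk polynomials of degree at most $6R+8$, each supported on a clique and PSD at admissible evaluations. Assign each term to a maximal clique containing its support to obtain the $F_k$.

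**Choice of $R$.** Put $\zeta=e^{-1/(2\sqrt\kappa)}$. Then $\theta\le\zeta^2$ and $1-\zeta\ge1/(4\sqrt\kappa)$, so

$$
\varepsilon\le3\zeta^R\sum_{j\ge0}\zeta^jN_j\le3\zeta^R\min\big\{(4\sqrt\kappa)^\omega,\ 16\Delta\kappa\big\}.
$$

Hence (5.4) holds for

$$
R=\Big\lceil2\sqrt\kappa\,\log\Big(144\,\omega^2\kappa^4\min\big\{(4\sqrt\kappa)^\omega,16\Delta\kappa\big\}\Big)\Big\rceil.
$$

Since $\omega\le\Delta+1$ and $\Delta\ge2$, there is an absolute constant $C$ such that $6R+8\le C\sqrt\kappa\min\{\omega\log(2\kappa),\log(\Delta\kappa)\}$. ∎

### 5.3 Proof of Theorem 2.1

We use the bounded case of the convex Positivstellensatz.

**Theorem 5.1** (Helton, Klep and McCullough [9, Theorem 1.1]). *Let $\mathcal L$ be a symmetric linear pencil in noncommuting symmetric variables, with $\mathcal L(0)=I$. Suppose the set of tuples of real symmetric matrices, of all sizes, at which $\mathcal L\succeq0$ is bounded. If a symmetric matrix-valued noncommutative polynomial $F$ of degree at most $2r+1$ is PSD on this set, then $F=\sum_if_i^{\mathsf T}\mathcal Lf_i$ for finitely many matrix-valued noncommutative polynomials $f_i$ of degree at most $r$.*

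Take $F_k$ from Proposition 5.1. Its words follow walks of length at most $2r+1$ with both ends in $\mathcal C_k$, so it involves only entries of $X_{\mathcal B_k}$. Any evaluation with $I\preceq X_{\mathcal B_k}\preceq\kappa I$ extends to an admissible one by a direct sum with the identity. Hence $F_k$ is PSD at every such evaluation.

Change variables by $X_{\mathcal B_k}=\frac{\kappa+1}2I+\frac{\kappa-1}2\Xi$, and put

$$
\mathcal L=\operatorname{diag}(I+\Xi,\ I-\Xi)=\tfrac2{\kappa-1}\operatorname{diag}(X_{\mathcal B_k}-I,\ \kappa I-X_{\mathcal B_k}).
$$

This pencil is monic in $\Xi$, and $\mathcal L\succeq0$ forces every entry of $\Xi$ to be a contraction. Apply Theorem 5.1 to $E_kF_kE_k^{\mathsf T}$. Split each $f_i$ into two block rows and absorb the positive constant to obtain $U_{k,i}$ and $V_{k,i}$. Summing over $k$ and letting the variables commute gives (2.3). ∎

### 5.4 Proof of Theorem 2.3

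The idea is to perturb a multiple of the identity along one branch of a highly branching tree. At $x=0$ the decomposition must share each diagonal entry among many branches, so some branch receives almost nothing. Along that branch the decomposition is forced to perform a triangular truncation.

Two lemmas, proved in Appendices B and C, make this quantitative. Write $J_-$ for the strictly lower triangular part of a matrix $J$.

**Lemma 5.2.** *For every $h\ge1$ there is a real symmetric matrix $J$, indexed by $0,\dots,h$, with zero diagonal and nonzero off-diagonal entries, such that $\|J\|\le1$ and $\|J_-\|\ge(\log h-1)/\pi$.*

**Lemma 5.3.** *Let $f$ be a polynomial of degree at most $D$ with $f(0)=0$ and $0\le f(z)\le A+Bz^2$ on $[-1,1]$, where $A,B\ge0$. Then $\frac38f''(0)\le B+4\pi^2AD^2$.*

If $\log h\ge11$, set $h'=h$ and take $J$ from Lemma 5.2. Otherwise, set $h'=1$ and $J=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$.

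**The graph.** For $\mu\ge2$, take the complete $\mu$-ary tree of depth $h'$ and join every vertex to all its ancestors. The maximal cliques of the resulting graph are the $n=\mu^{h'}$ root-to-leaf paths. We order the vertices of each clique by depth.

Label these cliques by words in $\{1,\dots,\mu\}^{h'}$. Define the parent of a word other than $1\cdots1$ by changing its last letter different from $1$ into $1$. The words with any given prefix form a subtree. This is therefore a clique tree of height $h'$, and the graph is chordal with $\omega=h'+1$.

**The matrix.** Define $\mathcal K\subset\mathbb R^n$ by $1-\|x\|^2\ge0$ and $\pm x_kx_l\ge0$ for $k\ne l$. This set is the union of the coordinate segments $[-e_k,e_k]$, and the Archimedean condition holds. Put $a=\sqrt{(\kappa-3)/2}\ge\sqrt{\kappa/8}$, $J_k=E_k^{\mathsf T}JE_k$, and

$$
W=\sum_kT_d(x_k)J_k,\qquad\varphi=\sum_kT_d(x_k)^2,\qquad P=(2+a^2\varphi)I+2aW.
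$$

The sparsity graph of $P$ is exactly the graph above, which proves part 1.

**Dense certificates.** Expanding the squares gives

$$
\begin{aligned}
P-I&=(I+aW)^2+a^2(\varphi I-W^2),\\
\kappa I-P&=(I-aW)^2+a^2(\varphi I-W^2)+2a^2(1-\varphi)I.
\end{aligned}
$$

Let $\mathcal I$ be the ideal generated by the products $x_kx_l$ with $k\ne l$, and put $s=\sum_kx_k$. Since $T_d(0)=0$, we have, modulo $\mathcal I$,

$$
\varphi I-W^2\equiv\sum_kT_d(x_k)^2(I-J_k^2),\qquad
1-\varphi\equiv1-T_d(s)^2\equiv(1-\|x\|^2)\Big(\frac{T_d'(s)}d\Big)^2.
$$

Both right-hand sides lie in $\mathcal Q_{2d}$.

Every symmetric matrix of degree at most $2d$ with entries in $\mathcal I$ also lies in $\mathcal Q_{2d}$. Indeed, it is a sum of terms $x_kx_lG_{kl}$ with $G_{kl}$ symmetric of degree at most $2d-2$. Each $G_{kl}$ is a difference of SOS matrices of degree at most $2d-2$, and both signs of $x_kx_l$ are constraints. This proves part 2.

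**Choosing a branch.** Let $D$ be an integer such that, for every $\mu$, there is a decomposition as in part 3 with blocks of degree at most $D$. It suffices to show that $D$ satisfies the bound in part 3. Then, for the largest integer below that bound, some $\mu$ admits no such decomposition.

Let $u_0$ be the root. Given $u_i$ with $i<h'$, the diagonal entries at $u_i$ of the blocks $M_k(0)$ are nonnegative and sum to $2$. Choose a child $u_{i+1}$ such that the cliques containing it contribute at most $2/\mu$ to this sum. This defines a clique $\mathcal C_l=\{u_0,\dots,u_{h'}\}$.

For $0\le j\le h'$, let

$$
R_j(z)=\sum_{k:\ \mathcal C_k\cap\mathcal C_l=\{u_0,\dots,u_j\}}E_lE_k^{\mathsf T}M_k(ze_l)E_kE_l^{\mathsf T}.
$$

Each $R_j$ has degree at most $D$, is PSD on $[-1,1]$, and is supported on $\{0,\dots,j\}^2$. Also $R_j(0)_{ii}\le2/\mu$ for $i<j$, and

$$
\sum_jR_j(z)=\hat P(z):=\big(2+a^2T_d(z)^2\big)I+2aT_d(z)J. \tag{5.5}
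$$

The matrix $\hat P$ does not depend on $\mu$, so the $R_j$ are uniformly bounded on $[-1,1]$. Let $\mu\to\infty$ along a subsequence on which their coefficients converge. The limits, still denoted $R_j$, retain the properties above and satisfy $R_j(0)_{ii}=0$ for $i<j$.

**Triangular truncation.** By (5.5), $R_j(0)_{jj}=2$. For $i<j$, the polynomial $R_j(z)_{ii}$ is nonnegative on $[-1,1]$ and vanishes at $0$, so it is $O(z^2)$. Positive semidefiniteness then gives $R_j(z)_{ii'}=O(z^2)$ for all $i,i'<j$. It follows from (5.5) that

$$
R_j(z)_{ji}=2aT_d'(0)J_{ji}\,z+O(z^2)\qquad(i<j),
$$

where $|T_d'(0)|=d$.

Put $\Lambda=\|J_-\|$ and choose a real unit vector $y$ with $\|J_-y\|=\Lambda$. Define

$$
y^{(j)}=(y_0,\dots,y_{j-1},0,\dots,0)^{\mathsf T},\qquad f(z)=\sum_j(y^{(j)})^{\mathsf T}R_j(z)\,y^{(j)}.
$$

Then $f\ge0$ on $[-1,1]$ and $f(0)=0$. The Cauchy–Schwarz inequality gives

$$
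R_j(z)_{jj}\cdot(y^{(j)})^{\mathsf T}R_j(z)y^{(j)}\ge\big(e_j^{\mathsf T}R_j(z)y^{(j)}\big)^2=4a^2d^2(J_-y)_j^2\,z^2+O(z^3).
$$

Divide by $z^2$, let $z\to0$, and sum over $j$ to obtain

$$
f''(0)\ge4a^2d^2\Lambda^2. \tag{5.6}
$$

It remains to bound $f$ from above. We use $|T_d(z)|\le d|z|$ on $[-1,1]$, which holds because $d$ is odd.

*Case $\log h<11$.* Here $\Lambda=1$ and $f=(R_1)_{00}\le\hat P_{00}\le2+a^2d^2z^2$. Lemma 5.3 and (5.6) give $\frac32a^2d^2\le a^2d^2+8\pi^2D^2$. Hence

$$
D\ge\frac{ad}{4\pi}\ge\frac{d\sqrt\kappa}{36}\ge\frac{d\sqrt\kappa\,(5+\log h)}{600}.
$$

*Case $\log h\ge11$.* On $\{0,\dots,j\}$, the vector $y^{(j)}$ agrees with $y-y_je_j$. Therefore

$$
(y^{(j)})^{\mathsf T}R_jy^{(j)}\le2y^{\mathsf T}R_jy+2y_j^2(R_j)_{jj}.
$$

We have $y^{\mathsf T}\hat Py\le3+2a^2T_d^2$ and $(R_j)_{jj}\le2+a^2T_d^2$. Summing over $j$ gives $f\le10+6a^2d^2z^2$. Lemma 5.3 and (5.6) now yield

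$$
\tfrac32a^2d^2\Lambda^2\le6a^2d^2+40\pi^2D^2.
$$

Since $\Lambda\ge(\log h-1)/\pi>3$, we have $6\le\frac23\Lambda^2$, and so

$$
D\ge\frac{ad\Lambda}{\pi\sqrt{48}}\ge\frac{d\sqrt\kappa\,(\log h-1)}{200}\ge\frac{d\sqrt\kappa\,(5+\log h)}{600}.
$$

As $\deg P=2d$, part 3 follows in both cases. ∎

## 6 Conclusion

The passage from dense to clique-based SOS certificates is an algebraic operation that does not depend on the set $\mathcal K$. Its worst-case cost in degree is of order $\deg(P)\sqrt\kappa\,(1+\log h)$, and for bounded clique size the cost can be made independent of the matrix size. This answers the question on degree bounds in [20] for the sparse Putinar, Reznick and homogeneous Putinar–Vasilescu theorems, by reducing it to the dense case with an optimal additive term.

Three questions remain open. Our method needs a finite condition number, so it gives no bound for the sparse Hilbert–Artin theorem of [20], which covers singular matrices. The best dependence on $\omega$ is unknown, since our lower bound is logarithmic and our upper bound is linear. Finally, Theorem 2.3 uses many variables and a singular set, and the cost may be smaller on a fixed regular domain.

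## Appendix A. Proof of Lemma 5.1

Take a shortest path from $u$ to $v$ inside $\{1,\dots,v\}$. No interior vertex is smaller than both its neighbours on the path, because those neighbours would be adjacent. Since the path ends at its largest vertex, it is increasing. It thus suffices to count the endpoints of increasing paths $u=v_0<v_1<\cdots$ of length at most $j$.

If $j=0$, or if $u$ has no higher neighbour, there is one endpoint. Otherwise, let $z$ be the largest neighbour of $u$. If $v_i<z$ is adjacent to $z$, then $v_{i+1}$ and $z$ both lie in the clique $\mathcal N_{v_i}$, so they are equal or adjacent. By induction, every vertex of the path below $z$ is adjacent to $z$.

A path ending below $z$ therefore lies in the graph induced by the lower neighbours of $z$. That graph has at most $\Delta$ vertices and clique number at most $\omega-1$, and it inherits the perfect elimination ordering.

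For any other path, let $v_i$ be its first vertex with $v_i\ge z$. Either $v_i=z$, or $v_i$ is a higher neighbour of $z$, in which case $i\ge2$ by the choice of $z$. In both cases the endpoint is reached from $z$ by an increasing path of length at most $j-1$.

Induction on $j+\omega$ bounds the count by

$$
\binom{j+\omega-2}{j}+\binom{j+\omega-2}{j-1}=\binom{j+\omega-1}{j},
$$

and induction on $j$ bounds it by $\Delta j+1$. ∎

## Appendix B. Proof of Lemma 5.2

Start with

$$
J_{ii}=0,\qquad J_{ij}=\frac{2\sin(\pi(i-j)/2)}{\pi(i-j)}\quad(i\ne j).
$$

This is a Toeplitz matrix with symbol $\operatorname{sign}(\cos\vartheta)$, so $\|J\|\le1$. For the complex unit vector $y_j=\mathrm i^{\,j}/\sqrt{h+1}$,

$$
\|J_-\|\ge|y^*J_-y|=\frac2\pi\sum_{\substack{1\le k\le h\\k\text{ odd}}}\Big(\frac1k-\frac1{h+1}\Big)\ge\frac{\log(h+1)-1}\pi>\frac{\log h-1}\pi.
$$

The last inequality is strict. A small symmetric perturbation of the off-diagonal entries, followed by rescaling, therefore makes them all nonzero while preserving the two required bounds. ∎

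## Appendix C. Proof of Lemma 5.3

Assume $f\not\equiv0$. Then $D\ge2$ and $f=z^2g$ with $g\ge0$ on $[-1,1]$. Let $M=g(\sin\vartheta_0)$ be the maximum of $g$ there, with $|\vartheta_0|\le\pi/2$. Choose $\vartheta_1$ with

$$
|\vartheta_1-\vartheta_0|\le\frac1{4D},\qquad\frac1{4D}\le|\vartheta_1|\le\frac\pi2.
$$

By Bernstein's inequality, the derivative of the trigonometric polynomial $g(\sin\vartheta)$ is at most $DM$ in absolute value. Hence $g(\sin\vartheta_1)\ge\frac34M$. Since $|\sin\vartheta_1|\ge1/(2\pi D)$,

$$
\tfrac38f''(0)=\tfrac34g(0)\le g(\sin\vartheta_1)\le B+4\pi^2AD^2.\qquad∎
$$
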